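# A transmission test without parents, pedigree or founders: causal genotype-phenotype inference from the endpoints of shared segments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transmission tests owe their causal interpretation to the randomness of meiosis, but they require close relatives. We show that this randomness can be recovered from a population sample in which no ancestor is genotyped and neither the pedigree nor any founder origin is known. Where a haplotype stops sharing a segment with one sampled haplotype and starts sharing with another, the three record an ancestral transmission. From these events we build the segment transmission test (STT). We assume exactly observed segment endpoints, a bounded trait, and a chromosome that influences neither the pedigree nor the sampling. We bound the false positive rate of the STT under arbitrary confounding, and the excess over the nominal level vanishes for suitable windows when the sample's ancestry is not too concentrated. In a Wright–Fisher population with large demes, doubly stochastic migration and a common variant, an additive effect is estimated at the rate $n^{-1/2}$ from $n$ individuals. This needs all segments from the last $g$ generations and a sampling fraction of order $1/g$, and it allows crossover interference. Under Haldane's model, long segments of unknown age give the rate $n^{-1/2+\zeta}$ for every $\zeta>0$, when the sampling fraction is of the order of the length threshold.

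**Keywords:** causal inference, identity by descent, population structure, potential outcomes, recombination, transmission mean test

## 1 Introduction

Tang, Cabreros and Storey [1] introduced the transmission mean test (TMT) and gave it, and the transmission disequilibrium test (TDT) [2], a potential outcomes interpretation. They contrast trios with ordinary population samples, which in general do not reveal the randomization in meiosis. The restriction to trios is costly. They found 1,970 candidate trios in the UK Biobank, whereas its 487,409 genotyped participants share an estimated 214 billion segments inherited from ancestors of the last 1,500 years [3].

Here we show that such segments carry the missing randomization. Suppose a haplotype shares a segment with one distant relative up to a position $x$, and with a second distant relative from $x$ onward. The two relatives then stand in for the two haplotypes of the ancestor in whom a crossover at $x$ occurred. Mendelian segregation decided which of the two was transmitted on the side of $x$ containing the marker. We need not know who this ancestor was, or when they lived.

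Two difficulties stand between this observation and a test. First, the ancestor's alleles must be read from relatives whose own lineages recombine, often invisibly. Second, reversing one transmission changes which other transmissions can be seen, so the events are not independent coin tosses. We address both and obtain the following results, under the assumptions of Section 2.2.

- With all segments observed, the STT statistic is unbiased for a sum of causal contrasts, up to a term proportional to the mean inbreeding coefficient (Theorem 1).
- The false positive rate obeys a finite-sample bound for every pedigree, every assignment of founder alleles and every bounded confounder (Theorem 2).
- A ratio of two STT statistics estimates an additive effect (Theorem 3). In a structured Wright–Fisher population, it can reach the rate of an unconfounded association study while the fraction of participants with a sampled parent or sibling tends to zero (Theorem 4).

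Earlier randomization-based methods require family data. They include sibship tests [4], the digital twin test [5], almost exact Mendelian randomization [6] and Mendelian imputation [7]. Of these, [5] is closest to our work, since it treats the crossovers in phased trios as an experiment. Methods for population samples instead rely on a model for the genotypes [8, 9] or for the trait [10].

Shared segments have been used to compare relatedness among cases and controls [11], and their endpoints have been used to estimate recombination maps [12]. The idea that distant relatives can serve as surrogate parents comes from long-range phasing [13]. To our knowledge, these surrogates have not previously been shown to yield a transmission test.

## 2 Theory and Methods

### 2.1 Data structure and method overview

**Population data.** Consider one autosome with a biallelic marker at position $c$. The sample contains $n$ individuals and $2n$ haplotypes. For a sampled haplotype $h$, let $A_h\in\{0,1\}$ be its allele at $c$. Let $G_h\in\{0,1,2\}$ and $Y_h$ be the genotype and trait of the individual carrying it.

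The sample descends from a finite, unobserved pedigree. Each haplotype $u$ in the pedigree is either a founder, with an arbitrary fixed allele, or the product of a meiosis in a parent $P(u)$. We name each meiosis after its product.

A meiosis has a finite set $X_u$ of crossovers and a *sign* $\varepsilon_u\in\{0,1\}$. The sign says which haplotype of $P(u)$ is copied at $c$, and copying alternates at each crossover. Reversing the sign therefore replaces the gamete by its complement. Tracing a position $x$ from a haplotype back to a founder gives the haplotype's *lineage* at $x$.

**Shared segments.** When the lineages of $h$ and $j$ at $x$ meet, their *route* is the pair of paths leading to the first common haplotype. The meioses of the route are the haplotypes on these paths other than the common one. A *shared segment* is a maximal interval on which the route is constant, as in [14]. We observe the pair of haplotypes and the endpoints of a segment, but not its route.

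**Overview of the proposed framework.** Fix an open interval $W$ containing $c$. For $x\in W$, call the side of $x$ facing $c$ its *near side*, and the other its *far side*.

**Definition 1** (Virtual trio). *An ordered triple $(h,j,k)$ of sampled haplotypes is a virtual trio at $x\in W$ if $h$ and $j$ share a segment that ends at $x$ and lies on its near side, while $h$ and $k$ share a segment that ends at $x$ and lies on its far side.*

```
             c         x
j   =========|=========|
h   =========|=========|+++++++++++++++
k                      |+++++++++++++++
```

Figure 1: **A virtual trio.** The allele $A_j$ plays the role of the transmitted allele, and $A_k$ that of the untransmitted allele.

We study two designs.

- **Complete design.** All segments inherited from common ancestors in the pedigree are observed. Every virtual trio is retained, with weight $w(x)=1$.
- **Long-segment design.** The $X_u$ are Poisson processes of unit rate (Haldane's model), and $W=(c-s,c+s)$ with $s\le \ell/2$. A virtual trio is retained only if its two segments together span $(c-\ell,c+\ell)$, so segments shorter than $\ell/2$ are never needed. Its weight is $w(x)=K(|x-c|/s)$. For a fixed integer $d\ge1$, $K$ is the polynomial of degree less than $d$ with $\int_0^1K(y)\,dy=1$ and $\int_0^1y^aK(y)\,dy=0$ for $1\le a<d$.

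**Definition 2** (STT statistic). *With the first sum running over the retained virtual trios at $x$, let*

$$D_x=w(x)\sum_{(h,j,k)}Y_h(A_j-A_k),\qquad U(Y)=\sum_xD_x,\qquad \hat V=\sum_xD_x^2 .$$

*Let $N$ be the number of retained virtual trios with $A_j\ne A_k$.*

The count $N$ corresponds to the number of heterozygous parents in the TMT.

### 2.2 Model assumptions and potential outcomes

The following three assumptions apply throughout.

**Assumption 1** (Segregation). *The variables $P(u)$, $\varepsilon_u$ and $X_u$, over all non-founders $u$, are mutually independent. Each sign is uniform, and no fixed position is a crossover with positive probability. Every possible lineage contains at most $g$ meioses. The set of sampled individuals is fixed.*

The parents may be deterministic, so any fixed pedigree is covered, with any pattern of migration, mate choice and inbreeding. Random parents are needed only in Section 3.

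**Assumption 2** (Short window). *Let $r_u=|X_u\cap W|$. For some $p>0$, $\mathbb P(r_u\ge l)\le p^l$ for all $u$ and all $l\ge1$. Moreover, $\tau:=gp\le 1/32$.*

In the long-segment design we take $p=2s$. In the complete design, every meiosis may have its own unknown map and its own form of interference.

**Potential outcomes.** With the pedigree held fixed, each possible outcome of the meioses on this chromosome determines a vector of potential trait values.

**Assumption 3** (Randomization). *The pedigree and the potential outcomes are jointly independent of the signs and crossovers.*

Let $\mathcal P$ be the $\sigma$-field generated by the pedigree and the potential outcomes. A trait is *null* if its potential outcomes are all equal. A null trait may depend arbitrarily on the pedigree, the founder alleles, the environment and the other chromosomes. As with the TDT [5], this null hypothesis concerns the whole chromosome.

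**Two summaries of the pedigree.** Let $q(u)$ be the expected number of sampled haplotypes whose lineage at $c$ contains $u$. Let $F(u)$ be the probability that the lineages at $c$ of the two haplotypes of $P(u)$ meet. Define

$$\Lambda=\max_{\text{possible lineages }\pi}\ \sum_{u\in\pi}q(u),\qquad F=\frac1{2ng}\sum_{u\text{ non-founder}}q(u)F(u)\le1 .$$

Thus $\Lambda$ measures how concentrated the ancestry of the sample is, and $F$ is a mean inbreeding coefficient. Below, $C$ denotes a constant that may change between occurrences and is bounded by a polynomial in $\Lambda$. This polynomial depends only on $d$ and, in Lemma 2, on the integers named there.

### 2.3 Randomization via ancestral crossovers

Form a directed graph on the haplotypes of the pedigree. If $r_u=0$, draw one edge from $u$ to the parental haplotype that it copies on $W$. If $r_u\ge1$, draw edges to both parental haplotypes. All lineages at positions in $W$ follow this graph.

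Let $R(u)$ be the set reachable from $u$, including $u$. For a sampled $h$ with homolog $h'$, put $\Gamma_h=R(h)\cup R(h')$. For a tuple $T$ of sampled haplotypes, with repetition allowed, put

$$\Gamma_T=\bigcup_{h\in T}\Gamma_h,\qquad r(T)=\sum_{u\in\Gamma_T}r_u ,$$

where $r_u=0$ for founders. Call $T$ *linked* if the intersection graph of the sets $\Gamma_h$, $h\in T$, is connected. Every virtual trio is linked. A *loop* is a pair of distinct directed paths with the same start and the same end.

Almost surely, each crossover $x$ belongs to a single meiosis $m$. A superscript $x$ denotes the value of a variable after $\varepsilon_m$ is reversed.

**Lemma 1.** *Let $T=(h,j,k)$ be a virtual trio at a crossover $x$ of meiosis $m$.*

*(A) Reversing $\varepsilon_m$ makes $(h,k,j)$ a virtual trio at $x$. Among the three lineages at $x$, either only that of $h$ contains $m$, or only those of $j$ and $k$ do.*

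*(B) If the reversal changes $A_j-A_k$, then $r(T)\ge2$ and $\Gamma_T$ contains a loop.*

*(C) If $r(T)=1$ and $A_j\ne A_k$, then $(A_j-A_k)(G_h-G_h^x)\in\{1,2\}$.*

The proof is in Section A.1. Part (B) does not require $A_j$ and $A_k$ to equal the ancestor's alleles. Hidden recombination can corrupt them, but in the absence of a loop it corrupts them identically under both signs.

The next lemma controls the dependence between events. Call $(P(u),\varepsilon_u,X_u)$ the *mark* of $u$.

**Lemma 2.** *Fix integers $t\ge1$ and $a,l\ge0$.*

*(A) Summing over linked $t$-tuples, $\ \mathbb E\sum_T r(T)^a\,\mathcal I(r(T)\ge l)\le Cn\tau^l$.*

*(B) If the sum is restricted to tuples for which $\Gamma_T$ contains a loop, the bound is $Cn\tau^lF$.*

*(C) For each triple $T$, let $\phi_T$ be a function of $\Gamma_T$ and its marks, with $|\phi_T|\le r(T)\,\mathcal I(T\text{ linked},\,r(T)\ge l)$. Then $\mathbb V(\sum_T\phi_T)\le Cn\tau^l$. If $\phi_T$ may also depend on $\mathcal P$, then $\mathbb E\,\mathbb V(\sum_T\phi_T\mid\mathcal P)\le Cn\tau^l$.*

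The proof, in Section A.2, adapts the tree-graph bounds of percolation theory [15].

### 2.4 STT parameter to measure causal effects

**Definition 3** (STT parameter). *In the complete design, summing over all virtual trios,*

$$\delta_{\rm STT}=\tfrac12\,\mathbb E\Big[\sum_x\sum_{(h,j,k)}(A_j-A_k)(Y_h-Y_h^x)\Bigm|\mathcal P\Big].$$

Each term compares two potential outcomes of one person: the realized trait, and the trait had one ancestor transmitted the complementary gamete. In particular, $\delta_{\rm STT}=0$ for a null trait.

**Theorem 1.** *In the complete design, for any potential outcomes bounded by 1 in absolute value,*

$$\mathbb E\,\big|\mathbb E[U(Y)\mid\mathcal P]-\delta_{\rm STT}\big|\le Cn\tau^2F .$$

*In particular, $U(Y)$ is exactly unbiased when $F=0$.*

*Proof.* Condition on $\mathcal P$ and all crossover sets. The signs remain uniform, so $D_x$ has the same conditional mean as $(D_x+D_x^x)/2$. By Lemma 1(A), this average equals

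$$\tfrac12\sum_{(h,j,k)}(A_j-A_k)(Y_h-Y_h^x)+\tfrac12\sum_{(h,j,k)}Y_h^x\big[(A_j-A_k)-(A_j^x-A_k^x)\big].$$

The first sum gives $\delta_{\rm STT}$. Each virtual trio contributes at most 1 in absolute value to the second part. By Lemma 1(B), it contributes nothing unless $r(T)\ge2$ and $\Gamma_T$ contains a loop. A triple $T$ is a virtual trio at no more than $r(T)$ positions, so Lemma 2(B) completes the proof. ∎

Discarding short segments breaks the exchange in Lemma 1(A), because the reversed triple may fail the length requirement. The resulting bias vanishes as $x$ approaches $c$ and is smooth in $|x-c|$. The weight $K$, a boundary kernel [16], removes it to order $d$. Define

$$b=\begin{cases}n\tau^2F&\text{in the complete design,}\\ n\tau^{d+1}&\text{in the long-segment design.}\end{cases}$$

**Lemma 3.** *For a null trait with $|Y|\le1$, in either design, $\mathbb E\,|\mathbb E[U(Y)\mid\mathcal P]|\le Cb$.*

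The proof is in Section A.3.

### 2.5 Sampling variance of the STT statistic

Most crossovers in a short window do not interact with any other. Their contributions are independent and symmetric, which is why $\hat V$ can serve as a variance estimate without knowledge of the pedigree.

**Lemma 4.** *For any trait with $|Y|\le1$, both $\mathbb E\hat V$ and $\mathbb E\sum_xD_x^4$ are at most $Cn\tau$. If the trait is null, there are a set $\mathcal X$ of crossovers and a $\sigma$-field $\mathcal G$ that determines $\mathcal X$ such that:*

*(A) given $\mathcal G$, the variables $D_x$, $x\in\mathcal X$, are independent and symmetric about zero;*

*(B) the sum $U_0=\sum_{x\in\mathcal X}D_x$ satisfies $\mathbb E|U(Y)-U_0|\le C(\tau\sqrt n+b)$.*

The proof is in Section A.4.

### 2.6 Proposed hypothesis test

Choose a number $V_0>0$ in advance, as a floor for the variance estimate, and put

$$Z=\frac{U(Y)}{\sqrt{\max(\hat V,V_0)}}.$$

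At nominal level $\alpha$, the STT rejects when $|Z|\ge\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard Normal distribution function.

**Theorem 2.** *In either design, for every null trait with $|Y|\le1$ and every $t>0$,*

$$\mathbb P(|Z|\ge t)\le 2\big(1-\Phi(t)\big)+C\left(\frac{(n\tau)^{1/4}+\tau\sqrt n+b}{\sqrt{V_0}}\right)^{1/2}.$$

*Proof.* We use the mean central limit theorem [17]. If independent centered variables $\xi_i$ have total variance $S^2>0$, $\mathcal N$ is standard Normal and $\psi$ is 1-Lipschitz, then

$$\Big|\mathbb E\psi\Big(\sum_i\xi_i\Big)-\mathbb E\psi(S\mathcal N)\Big|\le S^{-2}\sum_i\mathbb E|\xi_i|^3 .$$

Apply this to $U_0$, conditionally on $\mathcal G$ and on $|D_x|$ for $x\in\mathcal X$. Then $S^2=\sum_{\mathcal X}D_x^2\le\hat V$, and the error is at most $\max_x|D_x|$. The error is zero if $S=0$. By Lemma 4, $\mathbb E\max_x|D_x|\le C(n\tau)^{1/4}$. Also,

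$$|Z|\le \frac{|U_0|}{\max(S,\sqrt{V_0})}+\frac{|U(Y)-U_0|}{\sqrt{V_0}}.$$

Put $\Delta=(\mathbb E\max_x|D_x|+\mathbb E|U(Y)-U_0|)/\sqrt{V_0}$. For $a>0$, let $\chi$ equal 0 below $t-a$, equal 1 above $t$, and be linear in between. It is non-decreasing and $a^{-1}$-Lipschitz, so

$$\mathbb P(|Z|\ge t)\le\mathbb E\chi(|Z|)\le\mathbb E\chi(|\mathcal N|)+\Delta/a\le2\big(1-\Phi(t)\big)+a+\Delta/a .$$

Optimize over $a$ and apply Lemma 4(B). ∎

Suppose $\Lambda$ is bounded, $V_0$ is a fixed multiple of $n\tau$, $\tau\to0$ and $n\tau\to\infty$. The excess false positive rate then vanishes if $n\tau^3F^2\to0$ in the complete design, or if $n\tau^{2d+1}\to0$ in the long-segment design. Either condition can be met whatever the level of inbreeding.

### 2.7 Estimating an additive effect

Now suppose

$$Y=\beta G+\gamma,\qquad \gamma\text{ a null trait with }|\gamma|\le1. \tag{1}$$

This is an additive version of the trait model in [1], and $\gamma$ may be strongly correlated with $G$. Define $\hat\beta=U(Y)/U(G)$.

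**Lemma 5.** *In either design, $\mathbb EU(G)\ge\frac12\mathbb EN-Cn\tau^2$ and $\mathbb V(U(G))\le Cn\tau$.*

The proof is in Section A.5.

**Theorem 3.** *There is a constant $C$ for which the following holds in either design. Suppose Equation (1) holds and $\mathbb EN\ge Cn\tau^2$. For every $\eta\in(0,1)$, with probability at least $1-\eta-Cn\tau/(\mathbb EN)^2$,*

$$U(G)\ge\frac{\mathbb EN}8\qquad\text{and}\qquad|\hat\beta-\beta|\le\frac{C(\sqrt{n\tau}+b)}{\eta\,\mathbb EN}.$$

*Proof.* For $C$ large enough, Lemma 5 gives $\mathbb EU(G)\ge\mathbb EN/4$, and Chebyshev's inequality gives the first statement. Applying Lemma 4 to $\gamma$, and using $\mathbb EU_0^2\le\mathbb E\hat V$, gives

$$\mathbb E|U(\gamma)|\le C(\sqrt{n\tau}+b). \tag{2}$$

Since $\hat\beta-\beta=U(\gamma)/U(G)$, Markov's inequality gives the second statement. ∎

Applying the STT to $Y-\beta_0G$ for each candidate $\beta_0$ yields a confidence set for $\beta$, whose non-coverage probability is bounded by Theorem 2.

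## 3 Results for a Structured Population

### 3.1 Number of informative transmissions

To show that $N$ can be proportional to $n$, we evaluate it in a structured Wright–Fisher model.

Generations $0,\dots,g$, counted backward in time, each consist of the same number of demes of $M\ge3g$ individuals. Every haplotype independently chooses a deme in the preceding generation according to a doubly stochastic migration matrix, and then a uniform parent in that deme. The matrices are otherwise arbitrary and may change over time.

In generation $g$, the allele frequency in every deme lies in $[\delta,1-\delta]$ for a fixed $\delta>0$. We sample $n_0\ge2$ individuals from each deme of generation 0, so the sampling fraction is $f=n_0/M$. Finally, we assume $\mathbb P(r_u\ge1)\ge p/2$ for all meioses, which is automatic in the long-segment design.

**Lemma 6.** *In this model, $\Lambda\le1+gf$ and $F\le g/(2M)$. For every integer $g_0$ with $2\le g_0\le g$, the complete design has*

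$$\mathbb EN\ge2^{-12}\,\delta\,npg_0\,(g_0f)^2 .$$

*The same bound, multiplied by $e^{-4g_0\ell}$, holds in the long-segment design.*

The proof is in Section A.6.

### 3.2 Accuracy and power of the STT

**Theorem 4.** *Consider the model of Section 3.1 with a trait satisfying Equation (1) and $|\beta|\le1$. Let $n\to\infty$ with $\delta$ and $\alpha$ fixed.*

*(A) In the complete design, suppose $g\ge2$, $gf$ stays bounded away from 0 and infinity, and $n\tau\to\infty$. There is a constant $\tau_0>0$ such that, if $\tau\le\tau_0$,*

$$\hat\beta-\beta=O_P\big((n\tau)^{-1/2}+\tau/n_0\big).$$

*Suppose also that $\tau\to0$, $n\tau^3/n_0^2\to0$, and $V_0$ is a fixed multiple of $n\tau$. Then the STT has asymptotic level at most $\alpha$, and its power tends to 1 whenever $|\beta|\sqrt{n\tau}\to\infty$.*

*(B) In the long-segment design, suppose $\ell\le1/2$, $f/\ell$ stays bounded away from 0 and infinity, and $g=\lceil4\ell^{-1}\log n\rceil$. Fix $\zeta\in(0,1/2)$ and $d\ge1/\zeta$, and take $\tau=n^{-\zeta}$ and $V_0=n\tau/\log n$. Then*

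$$\hat\beta-\beta=o_P(n^{-1/2+\zeta}).$$

*The STT has asymptotic level at most $\alpha$, and its power tends to 1 whenever $|\beta|\ge n^{-1/2+\zeta}$. These conclusions persist if the population has an arbitrary history before generation $g$ and long segments of every age are used.*

*Proof.* (A) By Lemma 6 with $g_0=g$, the quantity $\Lambda$ is bounded, $F=O(1/n_0)$, and $\mathbb EN\ge\kappa n\tau$ for a constant $\kappa>0$. Theorem 3 applies once $\tau\le\kappa/C$ and gives the rate. Theorem 2 gives the level.

For the power, write $U(Y)=\beta U(G)+U(\gamma)$. With probability tending to 1, $U(G)\ge\kappa n\tau/8$. Both $U(\gamma)$ and the denominator of $Z$ are $O_P(\sqrt{n\tau})$, by Equation (2) and by Lemma 4 applied to $Y/3$. Hence $|Z|\to\infty$ in probability.

(B) Here $\Lambda=O(\log n)$, so every $C$ is at most a power of $\log n$. Lemma 6 with $g_0=\lceil1/\ell\rceil$ gives $\mathbb EN\ge\kappa n\tau/\log n$. Also $b=n\tau^{d+1}\le1$. The argument for (A) now applies with a loss of powers of $\log n$, and these are absorbed because $(n\tau)^{-1/2}=n^{-1/2+\zeta/2}$.

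Finally, suppose a retained virtual trio uses a route extending beyond generation $g$. On one of the two components of $(c-\ell,c+\ell)\setminus W$, its first haplotype is then inherited through $g$ meioses without a crossover. Each component has length at least $\ell/2$. The probability that this happens to any sampled haplotype is at most $4ne^{-g\ell/2}\le4/n$. Outside that event, including older segments leaves the statistics unchanged. ∎

### 3.3 STT versus designs based on close relatives

If $n_0$ is at least of order $\sqrt n$, a small fixed $\tau$ in Theorem 4(A) gives $\hat\beta-\beta=O_P(n^{-1/2})$. This is the order of error of a regression on $n$ individuals with no confounding. Letting $\tau$ decrease slowly gives a valid test that detects any given effect of larger order than $n^{-1/2}$. For smaller demes, balancing the two terms gives the rate $(nn_0)^{-1/3}$.

The same sample contains no parents, so the TMT and TDT cannot be applied. The expected number of pairs of sampled haplotypes with a common parent is at most $2nf=O(n/g)$. With fixed $\tau$, the expected number of informative virtual trios is therefore larger by a factor of order at least $g$.

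## 4 Discussion

A population sample can contain enough information on meiosis to support a transmission test. The information lies in the direction of ancestral crossovers, and segment sharing within the sample suffices to read it. Protection from confounding comes from segregation, as it does for the TMT, so no model for population structure or for the environment is fitted.

The causal conclusion is broader than that of a trio study. An ancestral transmission also changes the genotypes of the intervening ancestors, so $\delta_{\rm STT}$ includes indirect genetic effects. It also includes the effects of linked variants, which [1] calls causal linkage. Equation (1) excludes both. Our assumptions further rule out any influence of this chromosome on reproduction, mate choice or participation during the $g$ generations. This is stronger than excluding transmission distortion in a single generation.

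The results are theoretical, and we report no simulations or data analysis. The constants have not been optimized, and the additive error in Theorem 2 does not by itself justify genome-wide significance thresholds. The main idealization is that segments are phased and their endpoints are exact. Theorem 4(B) removes the need to observe short segments or to date long ones, but a theory allowing for endpoint error remains open.

# Appendices

## A Theory

### A.1 Proof of Lemma 1

(A) Only $m$ has a crossover at $x$, so reversing $\varepsilon_m$ exchanges the lineages immediately on the two sides of $x$. Whether a lineage at $x$ reaches $m$ depends on neither the side nor $\varepsilon_m$.

The triple $(h,j,k)$ is a virtual trio exactly when $m$ is a meiosis both of the near-side route of $h$ and $j$ and of the far-side route of $h$ and $k$. This gives the first claim. A meiosis of a route lies on exactly one of the two lineages, which gives the second.

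(B) Suppose $r(T)=1$. The lineages at $c$ are then the near-side lineages. By (A), either those of $j$ and $k$ avoid $m$ and their alleles do not change, or both contain $m$ and their alleles agree under either sign. A change in $A_j-A_k$ therefore requires $r(T)\ge2$.

A change also requires the lineage at $c$ of $j$ or $k$ to contain $m$. Suppose it is that of $j$, since the argument for $k$ is the same. There are two cases.

- The lineage of $j$ at $x$ avoids $m$. It then meets a lineage of $h$ above $m$. There are two paths from $j$ to the meeting point, one through $m$ and one avoiding it.
- The lineage of $j$ at $x$ contains $m$. So does that of $k$, while that of $h$ does not. The lineages at $x$ from both haplotypes of $P(m)$ then meet that of $h$, giving two paths from $m$ to the same founder.

In both cases $\Gamma_T$ contains a loop.

(C) Since $r(T)=1$ and $A_j\ne A_k$, only the lineage of $h$ contains $m$. Hence $A_h=A_j$ and $A_h^x=A_k$. The homolog of $h$ changes in the same way if its lineage contains $m$, and does not change otherwise. ∎

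### A.2 Proof of Lemma 2

Put $z=1/(16\tau)\ge2$, so that $pz=1/(16g)$. Let $Q(u,v)$ be half the probability that $P(u)$ carries the haplotype $v$. A lineage at $c$ is a Markov chain with kernel $Q$. Write $Q(\pi)$ for the product of $Q$ along a path $\pi$. Then $q(u)$ is the sum of $Q(\pi)$ over all paths from sampled haplotypes to $u$.

The edge $u\to v$ is present with probability $Q(u,v)(1+\mathbb P(r_u\ge1))$. Given its presence, $\mathbb P(r_u\ge l)\le2p^l$. We also use $(1+p)^{2g}\le2$.

**Step 1: growth of one ancestry.** Explore the graph from $a$ starting haplotypes without entering a prescribed set. Suppose the marks outside that set are independent and satisfy $\mathbb P(r_u\ge l)\le2p^l$. We claim that the number $r$ of crossovers found in $W$ satisfies

$$\mathbb Ez^r\le2^a. \tag{3}$$

Let the *height* of a haplotype be the largest number of meioses in a possible lineage starting from it. Put $\theta_i=(1+1/(2g))^i$, which is less than 2 for $i\le g$. We have $\mathbb E[z^{r_u};r_u\ge1]\le4pz=1/(4g)$.

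Examining a haplotype of height $i\ge1$ adds at most one haplotype to the waiting list if $r_u=0$, and at most two otherwise. These have height at most $i-1$, and

$$\theta_{i-1}+\theta_{i-1}^2/(4g)\le\theta_i .$$

Hence $z^{\text{crossovers found}}\prod\theta_{\text{height}}$, with the product over the waiting list, is a supermartingale. It starts at a value of at most $2^a$, which proves Equation (3).

**Step 2: adding an individual.** Reveal the union $H$ of the sets $\Gamma$ of $i$ individuals, together with its marks. Suppose it contains $\rho_i$ crossovers in $W$. The marks outside $H$ retain their original law.

Designate one outgoing edge of each non-founder as primary. Follow primary edges from the $2i$ sampled haplotypes and from the head of each remaining edge. This covers $H$ by at most $2i+\rho_i$ paths, so $\sum_{u\in H}q(u)\le\Lambda(2i+\rho_i)$.

The set $\Gamma$ of a further individual meets $H$ only if the graph contains a path $\pi$ from one of that individual's haplotypes to $H$, with only its last vertex in $H$. Such a path is present with probability at most $2Q(\pi)$. Given its presence, Equation (3) applies with $a=2$. Writing $r'$ for the number of new crossovers, we obtain

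$$\sum_{\text{individuals}}\mathbb E\big[z^{r'}\,\mathcal I(\Gamma\text{ meets }H)\bigm| H\text{ and its marks}\big]\le8\Lambda(2i+\rho_i). \tag{4}$$

**Step 3: part (A).** A linked tuple can be reordered, starting from any chosen member, so that each $\Gamma_h$ meets the union of its predecessors. Reordering and passing from haplotypes to individuals cost a factor of at most $2^tt!$.

For the first individual, Equation (3) gives $\sum\mathbb Ez^{\rho_1}\le4n$. Iterating Equation (4), and using $2i+\rho_i\le2t+r(T)$, gives

$$\mathbb E\sum_{T\text{ linked}}\frac{z^{r(T)}}{(2t+r(T))^{t-1}}\le2^tt!\cdot4n\,(8\Lambda)^{t-1}.$$

Since $z\ge2$, we have $r^a(2t+r)^{t-1}\le Cz^{r-l}$ for all $r\ge l$. As $z^{-l}=(16\tau)^l$, part (A) follows.

**Step 4: part (B).** A loop in $\Gamma_T$ lies in the set $\Gamma$ of one member, which we place first. That set contains a path from the member to a meiosis $m$ with $r_m\ge1$. It also contains paths from the two haplotypes of $P(m)$ that are disjoint until their common last vertex.

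The edges of these three paths leave distinct vertices, none equal to $m$, and there are at most $2g$ of them. Sum the probability of their presence over the individual, the paths and the value of $P(m)$. The result is at most $2q(m)F(m)$.

Independently, $\mathbb E[z^{r_m};r_m\ge1]\le1/(8g)$. For the other crossovers, apply Equation (3) while avoiding $m$, starting from the two haplotypes of the individual and the two of $P(m)$. Therefore

$$\sum_{\text{individuals}}\mathbb E\big[z^{\rho_1}\,\mathcal I(\Gamma\text{ contains a loop})\big]\le\frac{16}{8g}\sum_m2q(m)F(m)=8nF .$$

Using this in place of $4n$ in Step 3 proves (B).

**Step 5: part (C).** First suppose $\phi_T\ge0$. The variable $\phi_T\,\mathcal I(\Gamma_T=H)$ depends only on the marks in $H$. Summing over disjoint $H$ and $H'$ gives

$$\mathbb E\big[\phi_T\phi_{T'}\,\mathcal I(\Gamma_T\cap\Gamma_{T'}=\emptyset)\big]\le\mathbb E\phi_T\,\mathbb E\phi_{T'} .$$

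For general $\phi_T$, treating the positive and negative parts separately gives

$$\mathbb V\Big(\sum_T\phi_T\Big)\le2\,\mathbb E\sum_{T,T'}|\phi_T\phi_{T'}|\,\mathcal I(\Gamma_T\cap\Gamma_{T'}\ne\emptyset).$$

Each nonzero term corresponds to a linked 6-tuple, so (A) applies with $a=2$. The marks are also independent given $\mathcal P$. The same inequality therefore holds conditionally, and taking its expectation proves the final claim. ∎

### A.3 Proof of Lemma 3

The complete design is covered by Theorem 1. For the long-segment design, condition on $\mathcal P$ throughout. We describe the meioses by independent two-state Markov chains along the chromosome, as in [18]. We also use the Mecke formula [19, Theorem 4.1]: for a unit-rate Poisson process $X$ and integrable $\phi$,

$$\mathbb E\sum_{x\in X}\phi(x,X)=\int\mathbb E\phi(x,X\cup\{x\})\,dx .$$

We treat $x=c+y$ with $0<y<s$. The other half of $W$ is symmetric.

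**The bias at distance $y$.** Add a crossover at $x$ to meiosis $m$. Let $\sigma_u$ indicate the haplotype copied by $u$ immediately to the left of $x$. The vector $\sigma$ is uniform and independent of the crossovers. Immediately to the right of $x$ it becomes $\sigma^m$, in which coordinate $m$ is reversed.

Fix $(h,j,k)$, a route $\pi$ for $h$ and $j$, and a route $\pi'$ for $h$ and $k$, each having $m$ as a meiosis. Write $|\pi|,|\pi'|\le2g$ for their numbers of meioses. Let $\omega$ be the probability that $\pi$ occurs under $\sigma$ and $\pi'$ occurs under $\sigma^m$. When $\omega>0$, this event fixes $\sigma$ on the meioses of the two routes and leaves its other coordinates uniform.

Given this event, the trio is retained with probability $e^{-|\pi|(\ell+y)-|\pi'|(\ell-y)}$. Given retention as well, the signs at $c$ are independent and behave as follows:

- on the meioses of $\pi$, they equal $\sigma$;
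- on those of $\pi'\setminus\pi$, they arise from $\sigma$ by reversals at unit rate for a time $y$;
- on all other meioses, they are uniform.

Let $\phi$ be the conditional mean of $A_j-A_k$ as a function of the signs on $\pi'\setminus\pi$. It does not depend on $y$, and $|\phi|\le1$. Let $\Theta_u$ be the operator that reverses coordinate $u$, and put

$$L=(|\pi'|-|\pi|)\,\mathrm{Id}+\sum_{u\in\pi'\setminus\pi}(\Theta_u-\mathrm{Id}).$$

In the supremum norm, $\|L\|\le6g$. By the Mecke formula, this half of $W$ contributes $\int_0^sK(y/s)B(y)\,dy$ to $\mathbb E[U(Y)\mid\mathcal P]$, where

$$B(y)=\sum_{m,h,j,k,\pi,\pi'}Y_h\,\omega\,e^{-\ell(|\pi|+|\pi'|)}\,(e^{yL}\phi)(\sigma).$$

**Smoothness.** Let $\nu$ be the conditional expected number of all virtual trios in $W$. The same calculation without the length requirement gives $\sum\omega=\nu/(2s)$. Since $e^{6gs}=e^{3\tau}\le2$,

$$|B^{(d)}(y)|\le(6g)^d\,\nu/s\qquad\text{for }0\le y\le s. \tag{5}$$

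**The value at zero.** At $y=0$ the alleles are evaluated under $\sigma$ itself. The map $(\sigma,j,k,\pi,\pi')\mapsto(\sigma^m,k,j,\pi',\pi)$ preserves both the probability and the factor $e^{-\ell(|\pi|+|\pi'|)}$.

By Lemma 1(A), the lineages of $j$ and $k$ either both avoid $m$ or both contain it. In either case $A_j-A_k$ is the same under $\sigma$ and $\sigma^m$. The map therefore negates each term, and $B(0)=0$.

The moment conditions on $K$ remove the Taylor terms of $B$ of degrees $1,\dots,d-1$. By Equation (5), the integral is at most $C(gs)^d\nu$ in absolute value. Finally, $gs=\tau/2$, and $\mathbb E\nu\le Cn\tau$ by Lemma 2(A). ∎

### A.4 Proof of Lemma 4

The sets $\Gamma_T$ of all virtual trios at the same crossover contain its meiosis. Expanding $D_x^2$ and $D_x^4$ therefore gives linked 6-tuples and 12-tuples $T$, each counted at most $r(T)$ times. Lemma 2(A) gives the two moment bounds.

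Now let $Y$ be null. For $T=(h,j,k)$, define

$$\xi_T=\tfrac12(A_j-A_k)\sum_xw(x)\big[\mathcal I((h,j,k)\text{ retained at }x)-\mathcal I((h,k,j)\text{ retained at }x)\big].$$

Then $U(Y)=\sum_TY_h\xi_T$. The variable $\xi_T$ depends only on $\Gamma_T$ and its marks, and $|\xi_T|\le Cr(T)\,\mathcal I(T\text{ linked})$.

Let $\mathcal G$ be generated by $\mathcal P$, all the sets $X_u\cap W$, and the signs of the meioses with $r_u=0$. It determines the graph, and the marks remain independent given $\mathcal G$.

**A symmetry.** For a crossover $x$ of meiosis $m$, reverse $\varepsilon_m$. In the long-segment design, also reflect about $c$ every crossover in $(c-\ell,c+\ell)\setminus W$. This transformation preserves the conditional law given $\mathcal G$.

Suppose $x$ is the only crossover of $\Gamma_T$ in $W$. The transformation exchanges the routes on the two sides of $x$. In the long-segment design it also exchanges their length requirements. Thus $(h,j,k)$ is retained beforehand exactly when $(h,k,j)$ is retained afterward. By Lemma 1(B), $A_j-A_k$ is unchanged whenever either is a virtual trio. Consequently,

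$$\text{the transformation sends }\xi_T\text{ to }-\xi_T\text{ when }r(T)=1. \tag{6}$$

**Isolated crossovers.** Consider the crossovers $x\in W$ whose meiosis $m$ lies in some $\Gamma_h$. Call $x$ *isolated* if no set $\Gamma_h$ that meets $R(m)$ contains any other crossover in $W$. Let $\mathcal X$ be the set of isolated crossovers.

For every member $i$ of a virtual trio at $x$, the set $R(i)$ meets $R(m)$. If $x$ is isolated, every such trio therefore has $r(T)=1$. By Equation (6), $D_x$ is symmetric given $\mathcal G$.

For $x\in\mathcal X$, let $H_x$ be the union of the sets $R(i)$ that meet $R(m)$, over sampled haplotypes $i$. Given $\mathcal G$, the variable $D_x$ depends only on the marks in $H_x$. These sets $R(i)$ can branch only at $m$, so every founder in $H_x$ lies in $R(m)$.

Suppose $H_x$ meets $H_{x'}$ for another isolated crossover $x'$, with meiosis $m'$. Both sets are closed under following edges, so they share a founder. Hence $R(m)$ meets $R(m')$. Any $\Gamma_h$ containing $m'$ then contradicts the isolation of $x$. The sets $H_x$ are thus disjoint, which proves (A).

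**The remainder.** Split $U(Y)=U_1+U_2$ according to whether $r(T)=1$ or $r(T)\ge2$. By Equation (6), every term of $U_1$ has mean zero given $\mathcal G$. Terms with disjoint sets $\Gamma_T$ are conditionally independent.

The difference $U_1-U_0$ consists of the terms whose single crossover is not isolated. Take two such linked triples with intersecting sets $\Gamma_T$, and add a haplotype witnessing that the first crossover is not isolated. This gives a linked 7-tuple with at least two crossovers. By Lemma 2(A),

$$\mathbb E(U_1-U_0)^2\le Cn\tau^2 .$$

By Lemma 2(C), $\mathbb E\,\mathbb V(U_2\mid\mathcal P)\le Cn\tau^2$. Finally, $\mathbb E[U_2\mid\mathcal P]=\mathbb E[U(Y)\mid\mathcal P]$, whose expected absolute value is at most $Cb$ by Lemma 3. These three bounds prove (B). ∎

### A.5 Proof of Lemma 5

Write $U(G)=\sum_TG_h\xi_T$. Each term is a function of $\Gamma_T$ and its marks, so Lemma 2(C) with $l=1$ gives the variance bound.

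By Lemma 2(A), triples with $r(T)\ge2$ contribute at most $Cn\tau^2$ in absolute value to each of $\mathbb EU(G)$ and $\mathbb EN$. By Equation (6), the other triples contribute

$$\tfrac12\,\mathbb E\sum w(x)(A_j-A_k)(G_h-G_h^x)$$

to $\mathbb EU(G)$, where the sum runs over retained virtual trios with $r(T)=1$.

In the complete design, $w=1$. In the long-segment design, condition on $r(T)=1$, on $\Gamma_T$, and on everything in its marks except the distance $|x-c|$. That distance is uniform on $(0,s)$, and it affects neither retention nor the alleles. The weight may therefore be replaced by $\int_0^1K=1$.

By Lemma 1(C), each summand with $A_j\ne A_k$ is then at least 1, and the other summands vanish. This proves the bound on the mean. ∎

### A.6 Proof of Lemma 6

Double stochasticity gives $q(u)=f$ in generations $1,\dots,g$, so $\Lambda\le1+gf$. Two distinct lineages merge in a given generation with probability at most $1/(2M)$, so $F\le g/(2M)$.

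**The crossover.** Fix a sampled $h$ and an integer $t$ with $0\le t<g_0/2$. Let $m$ be the haplotype of generation $t$ on the lineage of $h$ at $c$. Its parent belongs to generation $t+1\le g-1$. Require the following events.

- The meiosis $m$ has exactly one crossover in $W$. This has probability at least $p/2-p^2\ge p/4$.
- The lineages from the two haplotypes of $P(m)$ stay distinct through generation $g-1$. This has probability at least $1-g/(2M)\ge1/2$.
- They then choose founders with different alleles. This has conditional probability at least $\delta$.
- No other meiosis on these paths, including the path from $h$ to $m$, has a crossover in $W$. This has conditional probability at least $1-2\tau\ge1/2$.

The resulting events are disjoint for different $t$, so their union has probability at least $\delta pg_0/32$. On this union, $R(h)$ has a near branch and a far branch. Each contains at least $g_0/2$ haplotypes in generations up to $g_0$.

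**The two relatives.** Reveal $R(h)$. Until it meets the revealed set, the lineage of another sampled haplotype follows an independent Markov chain with kernel $Q$. Fix a haplotype $u$ on the near branch. Summed over the sampled starting points, with at most two excluded, the probability that this chain visits $u$ is at least $f-1/M\ge f/2$.

Given its sequence of demes, the positions of the chain are independent and uniform within those demes. With at most three revealed haplotypes per generation, it avoids them before reaching $u$ with conditional probability at least $1-3g/(2M)\ge1/2$. It has no crossover in $W$ on the way with probability at least $1-\tau\ge1/2$.

The expected number of $j$ that first join $R(h)$ on the near branch by generation $g_0$, without a crossover in $W$, is therefore at least $g_0f/16$. After the lineage of $j$ is also revealed, the same bound holds for haplotypes $k$ joining the far branch.

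Every resulting $(h,j,k)$ is a virtual trio with $A_j\ne A_k$. In the complete design, it follows that

$$\mathbb EN\ge2n\cdot\frac{\delta pg_0}{32}\cdot\Big(\frac{g_0f}{16}\Big)^2=2^{-12}\,\delta\,npg_0\,(g_0f)^2 .$$

Each of the two routes has at most $2g_0$ meioses. In the long-segment design, crossovers outside $W$ are independent of the events above, so the trio is retained with conditional probability at least $e^{-4g_0\ell}$. ∎
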